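# The Carbon Copy onto Dirty Tape Channel with Statistically Equivalent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "carbon copy onto dirty paper" channel, one message is sent to $M$ receivers, each disturbed by Gaussian noise and by an additive state known to the transmitter. For i.i.d. jointly Gaussian states with equal variances and correlations, Rini and Shamai showed that superposition and time-sharing approach capacity to within a constant. Their scheme can be run causally at a bounded cost. We determine how far this conclusion fails when the states are individually Gaussian, with equal variances and correlations, but not jointly Gaussian.

Let the state power equal the transmit power $P$. As $P\to\infty$, the largest ratio of non-causal to causal capacity is of order $M$. The largest difference, over all $M$, is $\frac14\log P+O(1)$, and it is attained by a channel with bounded causal capacity. Causality costs two receivers at most 2 bits, whereas three receivers can lose pre-log. The state laws in these examples depend on $P$. For $M$ a power of two, we also give a fixed Gaussian mixture whose causal pre-log is exactly $1/M$ and whose non-causal pre-log is exactly $1/\log_2(2M)$. The same holds for a jointly Gaussian law with periodic covariance.

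**Index Terms:** Gel'fand–Pinsker problem; carbon copying onto dirty paper; causal state information; interference alignment.

Costa [2] proved that, in the Gaussian version of the Gel'fand–Pinsker channel [1], an additive state known in advance to the transmitter causes no loss. If the state is revealed only causally, as in Shannon's model [3], one speaks of "writing on dirty tape". The loss is then at most $\frac12\log(\pi e/6)<0.255$ bits, whatever the law and power of the state [4].

The "Carbon Copy onto Dirty Paper" (CCDP) channel [5] is the multicast version of this problem. Rini and Shamai [6], [7] found its approximate capacity for jointly Gaussian states with a common variance and a common pairwise correlation. Their transmitter pre-codes for one receiver at a time, which gives pre-log $1/M$ and requires no look-ahead. Here too, knowing the future is worth only a bounded number of bits.

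We ask whether statistical equivalence, without joint Gaussianity, is enough for these conclusions. It is not: *every* causal scheme can fall short of capacity by a factor of order $M$, which is the largest order possible. The gain comes from aligning the states of different time slots. Our examples lie outside the i.i.d. jointly Gaussian model, so they limit extensions of [6] without contradicting it.

Sec. I defines the model and Sec. II reviews earlier work. Sec. III gives bounds for all state laws and treats two and three receivers. Sec. IV finds the approximate capacity of an explicit $M$-receiver channel as a function of the look-ahead. Sec. V shows that the bounds of Sec. III have the right order, and Sec. VI concludes. The main text explains the ideas, and the appendices contain the complete proofs.

## I. Channel Model

Receiver $m\in\{1,\dots,M\}$, $M\ge2$, observes
$$Y_{m,i}=X_i+cS_{m,i}+Z_{m,i},\qquad i=1,\dots,N. \tag{1}$$
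Here $c>0$, the noise is white Gaussian with unit variance, and $\sum_i\mathbb E X_i^2\le NP$. The vectors $\mathbf S_i=(S_{m,i})_m$ are independent of each other, of the noise and of the message $W$. They are identically distributed except in Th. 3, where their law is periodic. **Each $S_{m,i}$ is $\mathcal N(0,1)$, but $\mathbf S_i$ need not be jointly Gaussian.**

We call i.i.d. states *statistically equivalent* if their covariance is
$$\Sigma_S=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^{\mathsf T}. \tag{2}$$
Pairwise independent states satisfy (2) with $\rho=0$. States are *exchangeable* if their law is invariant under permutations of the receivers.

Every receiver must decode $W$ with vanishing error probability. All terminals may share randomness $\Omega$, independent of the message, states and noise. Divide time into frames of $L$ slots, and let $\mathcal C_L$ be the capacity when $X_i$ may depend on the states up to the end of the current frame. Thus $\mathcal C_1$ is the causal capacity, and $\mathcal C_\infty$ denotes the non-causal capacity.

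We often generate $\mathbf S_i$ from latent variables that are independent over time. The encoder may be assumed to know them, since it can sample them from their conditional law given $\mathbf S_i$.

Logarithms are binary, and $O(1)$ is bounded by an absolute constant. The *pre-log* is the limit of capacity divided by $\frac12\log P$ as $c^2=P\to\infty$. Put
$$R(\delta)=\frac\delta2\log(1+P)+\frac{1-\delta}2\log\Big(1+\frac P{1+c^2}\Big),\qquad R_0=\frac12\log\frac P{c^2}.$$

**Lemma 1 (Superposition).** Let $n$ be a multiple of the period of the state law and, if $L$ is finite, of $L$. Let $V$ be independent of the states, and let $X'^n$ be generated from $V$ and the states under the frame constraint. Suppose that each $X'_i$ is independent of $\mathbf S_i$ and that $\mathbb E X_i'^2\le P'\le P$. Then, with $Y'_m=X'+cS_m+Z_m$,
$$\mathcal C_L\ge\frac12\log\frac{1+P+c^2}{1+P'+c^2}+\min_m\frac1nI(V;Y_m'^n).$$

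*Proof:* See App. A.

The next lemma turns examples over a prime field into Gaussian ones. For a random vector $\mathbf A\in\mathbb F_p^M$ with uniform coordinates, define
$$D_1=\max_f\frac1M\sum_m\big[\log p-H(f+A_m)\big],$$
$$D_\infty=\sup_{n,f^n}\min_m\Big[\log p-\frac1nH(f^n+A_m^n)\Big].$$
Here $f\in\mathbb F_p$ has any joint law with $\mathbf A$, and $f^n\in\mathbb F_p^n$ has any joint law with $n$ independent copies of $\mathbf A$.

**Lemma 2 (Gaussian lifting).** Let $c\ge5$, let $p$ be the largest prime not exceeding $c$, and let $\mathbf A$ be as above. There is a state law with $\mathcal N(0,1)$ marginals such that, for all $P\ge c^2$,
$$\mathcal C_1\le R_0+D_1+O(1),\qquad \mathcal C_\infty\ge R_0+D_\infty-O(1).$$
This law is exchangeable if $\mathbf A$ is, and pairwise independent if $\mathbf A$ is.

*Proof:* See App. B.

## II. Related Results

• **The CCDP channel.** Khisti, Erez, Lapidoth and Wornell [5] introduced the model. From them we take the outer bound based on the joint entropy of several outputs, with freely chosen noise correlation, and the idea of cancelling each receiver's state in turn. They observed that causal knowledge suffices for two receivers in the noiseless binary model.

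Rini and Shamai [6], [7] treated i.i.d. jointly Gaussian states with covariance (2) and obtained a gap of 2.25 bits. For fixed $\rho<1$, their result places $\mathcal C_\infty$ within a constant of $R(1/M)$. We use their two-layer scheme and their observation that reducing a Gaussian state can tighten the outer bound.

• **Causal state information.** The scaled modulo strategy used below is that of Erez, Shamai and Zamir [4]. Lapidoth, Ni and Wang [8] showed that causal and non-causal knowledge are equivalent in bipartite networks whose receivers know the state. We know of no earlier example of an unbounded gap for the channel (1).

• **Alignment across slots.** Coding across complementary channel realizations is familiar from interference networks [9], [10]. The identity used in Sec. III also resembles the compression examples for curved Kakeya sets [11].

• **Two cited tools.** We use the following results.

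**Theorem A (Katz and Tao [12, Th. 1.1]).** Let $\mathcal G$ be a finite set of pairs $(x,y)$ in an abelian group. If each of $x$, $y$ and $x+y$ takes at most $n$ values on $\mathcal G$, then $x-y$ takes at most $n^{11/6}$ values.

Applying this to all sequences of a fixed joint type, as in [13], gives for any random $Y',Y''\in\mathbb F_p$
$$H(Y'-Y'')\le\tfrac{11}6\max\{H(Y'),H(Y''),H(Y'+Y'')\}. \tag{3}$$

**Theorem B (Möbius, von Staudt; see [14]).** Let $\mathbb F$ be a field, and let $\mathcal P\subset\mathbb P^2(\mathbb F)$ contain $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$. The points obtainable from $\mathcal P$ by finitely many joins of distinct points and intersections of distinct lines form $\mathbb P^2(\mathbb K)$ for a subfield $\mathbb K\subset\mathbb F$.

## III. The 2-CCDP and 3-CCDP Channels

We first bound the cost of causality for every state law.

**Theorem 1 (Bounds on the cost of causality).** For i.i.d. states with $\mathcal N(0,1)$ marginals, $\mathcal C_1\ge R(1/M)-1$ and
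$$\mathcal C_\infty\le M\,\mathcal C_1+0.255. \tag{4}$$
If $c^2\le P$, then also
$$\mathcal C_\infty-\mathcal C_1\le\Big(\frac14-\frac1{2M}\Big)\log(1+4c^2)+2. \tag{5}$$

*Proof:* See App. C.

For $M=2$ and $c^2\le P$, the loss is therefore at most 2 bits. A third receiver makes it unbounded.

**Theorem 2 (Pre-log loss with three receivers).** For $M=3$ and every $c\ge5$ there are i.i.d., exchangeable, pairwise independent $\mathcal N(0,1)$ states such that, for all $P\ge c^2$,
$$\mathcal C_\infty=R_0+\tfrac12\log c+O(1),\qquad \mathcal C_1\le R_0+\tfrac{16}{33}\log c+O(1).$$

*Proof:* See App. D.

Suppose that receiver $m$ has state $a_mB$ in one slot and $B'/a_m$ in another. A non-causal encoder can send $B'$ in the first slot and $B$ in the second. The two disturbances become
$$B'+a_mB\qquad\text{and}\qquad (B'+a_mB)/a_m. \tag{6}$$
They are proportional, so every receiver has one clean dimension out of two.

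We take $\{a_m\}=\{-2,1,4\}$. Both this set and its set of reciprocals are arithmetic progressions, so (3) prevents a causal encoder from doing as well in either slot.

## IV. The M-CCDP Channel with Sign-Modulated States

We next give a channel for which both capacities can be determined. Let $r\ge2$ and $M=2^{r-1}$. Index the receivers by $b\in\{\pm1\}^r$, identifying $b$ with $-b$. Slot $i$ has *type* $t=t(i)\in\{1,\dots,r\}$, where $t\equiv i\pmod r$. For $\kappa\in[0,1)$, set $\gamma=(r-1)/(1-\kappa)$ and
$$S_{b,i}=\sqrt\kappa\,G_{t,i}+\frac{b_t}{\sqrt\gamma}\sum_{j\ne t}b_jG_{j,i}, \tag{7}$$
with $G_{j,i}$ i.i.d. $\mathcal N(0,1)$. These states are jointly Gaussian with periodic covariance. They describe $r$ interferers whose gains change sign in a known pattern.

**Theorem 3 (Approximate capacity with finite look-ahead).** Consider the states (7). Let $L\in\{1,\dots,r\}\cup\{\infty\}$, $\ell=\min\{L,r\}$ and
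$$\delta_L=\frac{2^{\ell-1}}{\ell M}.$$
Then, for all $P,c>0$,
$$R(\delta_L)-1\le\mathcal C_L\le R(\delta_L)+\tfrac12\log(2\gamma).$$

*Proof:* See App. E.

The pre-log thus grows exponentially with the frame length, from $1/M$ to $1/r$.

For the inner bound, take $\kappa=1/r$ and one slot of each type. Then
$$\sum_tb_tS_{b,t}=\frac1{\sqrt r}\sum_jb_j\sum_tG_{j,t}.$$
If the encoder subtracts $c\sum_tG_{j,t}/\sqrt r$ in slot $j$, the state disappears from $\sum_tb_tY_{b,t}$ for all $b$ at once.

For the outer bound, the states in a slot form the vertices of a cube. Pairing opposite faces halves the pre-log once for each type absent from the frame.

To obtain statistically equivalent states, give receiver $m$ the state $S_{\Pi_i(m),i}$. The $\Pi_i$ are independent uniform bijections onto the index set, unknown to the receivers.

**Theorem 4 (Approximate capacity with statistically equivalent states).** Let $M=2^{r-1}\ge2$, $-\frac1{M-1}\le\rho<1$ and $\kappa=\frac{1+(M-1)\rho}M$. The shuffled states are i.i.d. and exchangeable, with $\mathcal N(0,1)$ marginals and covariance (2). For all $P,c>0$,
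$$R(1/M)-1\le\mathcal C_1\le R(1/M)+\tfrac12\log(2\gamma),$$
$$R(1/r)-1-\log M!\le\mathcal C_\infty\le R(1/r)+\tfrac12\log(2\gamma).$$

*Proof:* See App. F.

This law is a finite Gaussian mixture that does not depend on $P$ or $c$. The pre-log $1/M$ found in [6] is exactly its causal pre-log. Its non-causal pre-log is larger by the factor $M/\log(2M)$.

## V. The Largest Cost of Causality

We finally show that neither bound in Th. 1 can be improved in order. Uniformly in $M$, the right side of (5) is at most $\frac12\log c+O(1)$ for $c\geq1$. The next theorem attains this value.

**Theorem 5 (Largest difference).** For every $c\ge5$ there are $M<c$ and i.i.d., pairwise independent $\mathcal N(0,1)$ states such that, for all $P\ge c^2$,
$$\mathcal C_1=R_0+O(1),\qquad\mathcal C_\infty=R_0+\tfrac12\log c+O(1).$$

*Proof:* See App. G.

At $c^2=P$, the causal capacity is bounded while the non-causal capacity is $\frac14\log P+O(1)$. The construction uses (6) with every nonzero slope in $\mathbb F_p$, so $M$ grows with $c$. Our main result keeps $M$ fixed.

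**Theorem 6 (Largest ratio).** There is an absolute constant $\delta_0>0$ with the following property. For each $M\ge10$ and all sufficiently large $c$ there are i.i.d., exchangeable, pairwise independent $\mathcal N(0,1)$ states such that, for all $P\ge c^2$,
$$\mathcal C_1\le R_0+\Big(\frac{11}M+o(1)\Big)\log c,\qquad \mathcal C_\infty\ge R_0+(\delta_0-o(1))\log c.$$
Here $o(1)\to0$ as $c\to\infty$ with $M$ fixed. Consequently, as $c^2=P\to\infty$, the supremum of $\mathcal C_\infty/\mathcal C_1$ over statistically equivalent states lies between $\delta_0M/11-o(1)$ and $M+o(1)$.

*Proof:* See App. H.

The receivers are placed on a cuspidal cubic. Any ten of them determine the cusp and the flex by ruler constructions of bounded length. Entropy inequalities that follow these constructions show that no ten receivers can all get causal pre-log above $\frac13-\delta_0$. Alignment across three slots, by contrast, gives every receiver $\frac13$.

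We then add to each state a private component that costs pre-log $\frac13-\delta_0$. This removes the causal gain at all but a bounded number of receivers, while the aligned scheme keeps $\delta_0$. We do not compute $\delta_0$.

## VI. Conclusion

Gaussian marginals with equal variances and correlations do not determine the approximate capacity of the CCDP channel, and they do not make causal pre-coding approximately optimal. At equal state and transmit powers, the largest cost of causality is a factor of order $M$ as $P\to\infty$, and a difference of $\frac14\log P+O(1)$ when $M$ is unrestricted. Three receivers are necessary and sufficient for an unbounded loss in this regime.

Our examples are either not jointly Gaussian or not identically distributed over time. We leave open whether the loss can be unbounded for i.i.d. jointly Gaussian states with a general covariance.

## Appendix A. Proof of Lem. 1

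Send $X=X_0+X'$, where $X_0$ is i.i.d. $\mathcal N(0,P-P')$ and independent of everything else. Over successive blocks, the channels from $(X_0^n,V)$ to the $Y_m^n$ form a finite memoryless family. Random coding therefore achieves $\min_m\frac1nI(X_0^n,V;Y_m^n)$, and
$$I(X_0^n,V;Y_m^n)=I(X_0^n;Y_m^n)+I(V;Y_m'^n).$$
Since $\mathbb E Y_{m,i}'^2\le1+P'+c^2$, linear estimation of $X_{0,i}$ from $Y_{m,i}$ bounds the first term below by $\frac n2\log\big(1+\frac{P-P'}{1+P'+c^2}\big)$. ∎

We record three facts for later use. Throughout, $z=\frac12\log(2\pi e)$.

*Modulo channels.* Reduction modulo $\Delta$ takes values in $[-\Delta/2,\Delta/2)$. Let $V$ be uniform modulo $\Delta$ and $Y\equiv V+Z'$, where $Z'$ may depend on $V$. Then $h(V|Y)\le h(Z'\bmod\Delta)\le h(Z')$, so
$$I(V;Y)\ge\log\Delta-h(Z'). \tag{8}$$

*Comparison with $R(\delta)$.* Let $w=\frac{(1+P)(1+c^2)}{1+P+c^2}$, so that $w\le1+\min\{P,c^2\}$. Then
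$$R(\delta)=\frac12\log\frac{1+P+c^2}{1+c^2}+\frac\delta2\log w=\frac12\log(1+P)-\frac{1-\delta}2\log w. \tag{9}$$
Take $P'=\min\{P,c^2\}$, an integer $\ell\ge1$ and $0\le\delta\le1/\ell$. Since $\pi e\ell/6\le2^\ell$,
$$\frac12\log\frac{1+P+c^2}{1+P'+c^2}+\frac\delta2\log\frac{6(1+P')}{\pi e\ell}\ge R(\delta)-1. \tag{10}$$

*Grouping.* Suppose that the slots carry i.i.d. uniform *patterns* from a finite set, which is partitioned into classes. A *group* consists of one slot for each pattern of a class. By the law of large numbers, $n$ slots can be arranged into groups with $o(n)$ left over in expectation. The arrangement is a function of the pattern sequence.

## Appendix B. Proof of Lem. 2

**A coupling.** We construct $U$ uniform on $[0,1)$ and a discrete $J$ with $H(J)<\infty$ such that $U+J\sim\mathcal N(0,1)$. The construction uses a dyadic decomposition, as in [15].

Let $\varphi$ be the normal density. For $k\ge0$, let $\varphi_k$ equal the infimum of $\varphi$ on each dyadic interval of length $2^{-k}$, and put $\varphi_{-1}=0$. The expansion $\varphi=\sum_k(\varphi_k-\varphi_{k-1})$ represents a normal variable as $2^{-K}(Q+U')$. Here $(K,Q)$ is integer-valued and $U'$ is an independent uniform variable on $[0,1)$.

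The total variation of $\varphi$ is less than one, so $\Pr[K>k]=\int(\varphi-\varphi_k)\le2^{-k}$. Hence $\mathbb EK$ and $\mathbb E\log(1+|Q|)$ are finite, and so is $H(K,Q)$.

Take $U$ independent of $(K,Q)$, and let $U'$ be the fractional part of $2^KU$. Then $J=2^{-K}(Q-\lfloor2^KU\rfloor)$ has the required property, with $H(J)\le H(K,Q)+\mathbb EK$.

**The states.** Regard $A_m$ as an integer in $[0,p)$. Put $U_m=(A_m+\Upsilon_m)/p$, with $\Upsilon_m$ independent and uniform on $[0,1)$. Independently for each $m$, draw $J_m$ from the law of $J$ given $U=U_m$, and set $S_m=U_m+J_m$. The same random map is applied independently to each coordinate, which preserves exchangeability and pairwise independence.

By Bertrand's postulate, $\eta=c/p\in[1,2)$. For any input $X$, define the integer $\bar Y_m=\lfloor X/\eta\rfloor+A_m$. Then
$$\frac{Y_m-cJ_m}\eta-\bar Y_m=\Big(\frac X\eta-\Big\lfloor\frac X\eta\Big\rfloor\Big)+\Upsilon_m+\frac{Z_m}\eta.$$
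The right side has second moment at most 5, so its integer part has bounded entropy. That integer part, $J_m$ and $Y_m$ determine $\bar Y_m$. Hence, for an absolute constant $K_0$,
$$H(\bar Y_m|Y_m)\le K_0. \tag{11}$$

**Causal outer bound.** Let $\Psi_i$ consist of $W$, $\Omega$ and all latent variables and noises before slot $i$. It determines the earlier outputs and is independent of $\mathbf A_i$. By (11),
$$h(Y_{m,i}|\Psi_i)-z\ge I(\bar Y_{m,i};Y_{m,i}|\Psi_i)\ge H(\bar Y_{m,i}\bmod p\,|\,\Psi_i)-K_0.$$
Apply the definition of $D_1$ for each value of $\Psi_i$. The average of the right side over $m$ is then at least $\log p-D_1-K_0$.

Also $\frac1Nh(Y_m^N)\le z+\frac12\log(1+4P)$. Fano's inequality gives
$$\mathcal C_1\le\tfrac12\log(1+4P)-\log p+D_1+K_0=R_0+D_1+O(1).$$

**Non-causal inner bound.** Given $f^n$, let $V$ be independent and uniform on $\mathbb F_p^n$. Let $X'_i/\eta$ be the representative of $V_i+f_i$ with absolute value at most $p/2$. Then $X'^n$ is independent of the states and has power at most $c^2/4$. By (11),
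$$I(V;Y_m'^n)\ge I(V;V+f^n+A_m^n)-nK_0=n\log p-H(f^n+A_m^n)-nK_0.$$
Lem. 1 with $P'=c^2/4$ completes the proof. ∎

## Appendix C. Proof of Th. 1

**Time-sharing.** Let $\Delta=\sqrt{12P'}$ and $\alpha=P'/(1+P')$. Serve receiver $k$ by sending $X'=[V-\alpha cS_k]\bmod\Delta$, with $V$ uniform. Then $X'$ is uniform and independent of the states, and
$$\alpha Y'_k\equiv V+(\alpha-1)X'+\alpha Z_k\pmod\Delta.$$
The effective noise has variance $P'/(1+P')$. By (8), receiver $k$ gets at least $\frac12\log\frac{6(1+P')}{\pi e}$ bits.

Serve the receivers in turn. With $P'=\min\{P,c^2\}$, Lem. 1 and (10) give $\mathcal C_1\ge R(1/M)-1$. With $P'=P$, the bound $\mathcal C_\infty\le\frac12\log(1+P)$ gives (4).

**Outer bound for (5).** If $P<1$, then $\mathcal C_\infty\le\frac12$ and (5) holds. Assume $P\ge1$, and put
$$g=\max_{m\ne k}h\big(c(S_m-S_k)+Z\big)-z\le\tfrac12\log(1+4c^2),$$
where $Z$ is an independent standard normal variable.

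Take a maximizing pair. Error probabilities depend only on the marginal noises, so we may give $Z_m$ and $Z_k$ correlation $1/2$. Their difference then has unit variance, and $\operatorname{Var}(Z_m|Z_m-Z_k)=3/4$. Therefore
$$\begin{aligned}h(Y_m^N|W,\Omega)+h(Y_k^N|W,\Omega)&\ge h(Y_m^N-Y_k^N)+h(Z_m^N|Z_m^N-Z_k^N)\\&=N\big(g+2z+\tfrac12\log\tfrac34\big).\end{aligned}$$
Each output has power at most $1+4P$. Fano's inequality gives
$$\mathcal C_\infty\le\tfrac12\log(1+4P)-\tfrac g2+\tfrac14\log\tfrac43. \tag{12}$$

**Inner bound for (5).** Send $X=[V-cS_k]\bmod\sqrt{12P}$, with $k$ cycling through the receivers. Then $Y_m\equiv V+c(S_m-S_k)+Z_m$. By (8),
$$\mathcal C_1\ge\tfrac12\log\tfrac{6P}{\pi e}-\big(1-\tfrac1M\big)g.$$
Subtracting this from (12) proves (5), because $\frac12\log\frac{5\pi e}6+\frac14\log\frac43<2$. ∎

For pairwise independent states, $g=\frac12\log(1+2c^2)$. When $1\le c^2\le P$, (12) then gives
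$$\mathcal C_\infty\le R_0+\tfrac12\log c+O(1). \tag{13}$$

## Appendix D. Proof of Th. 2

Let $p\ge5$ be as in Lem. 2. For distinct nonzero $a_1,\dots,a_M\in\mathbb F_p$, put
$$A_m=T+a_m^{\,s}B, \tag{14}$$
where $T,B\in\mathbb F_p$ and $s\in\{\pm1\}$ are independent and uniform. Given $s$ and the slopes, each pair $(A_m,A_k)$ is uniform on $\mathbb F_p^2$.

Here let $(a_1,a_2,a_3)$ be an independent uniform ordering of $\{-2,1,4\}$, drawn afresh in each slot. Then $\mathbf A$ is exchangeable and pairwise independent. The pattern of a slot is its ordering and its sign.

**Non-causal inner bound.** Group slots with the same ordering and opposite signs. Write $(T,B)$ for the variables of the slot with $s=1$, and $(T',B')$ for those of its partner. Choose $f=B'-T$ and $f'=B-T'$.

The two values of $f+A_m$ are those in (6), and their joint entropy is $\log p$. Accounting for the patterns and the leftover slots,
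$$H(f^n+A_m^n)\le n\log12+\big(\tfrac n2+o(n)\big)\log p.$$
Hence $D_\infty\ge\frac12\log p-\log12$.

**Causal outer bound.** Condition on the pattern, which can only reduce entropy. The slopes form the progression $-2,1,4$ or the progression $-\frac12,\frac14,1$.

Let $Y'$ and $Y''$ be the values of $f+A_m$ at the two ends. Their sum is twice the middle value, and their difference is a nonzero multiple of $B$. By (3), one of the three entropies is at least $\frac6{11}\log p$.

Any two of the three values determine $B$, so the other two entropies sum to at least $\log p$. Thus
$$D_1\le\big(1-\tfrac13\cdot\tfrac{17}{11}\big)\log p=\tfrac{16}{33}\log p.$$
Lem. 2 and (13) complete the proof. ∎

## Appendix E. Proof of Th. 3

A frame of length $\ell\le r$ contains $\ell$ distinct types. Call this set $\mathcal T$, and index the slots of the frame by their types. Put $t_0=\min\mathcal T$ and normalize $b_{t_0}=1$.

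**Capacity inner bound.** Write (7) as $cS_{b,t}=b_t\sum_jb_jB_{j,t}$, where $B_{j,t}$ is a multiple of $G_{j,t}$ that does not depend on $b$. Choose signs $(d_j)_{j\notin\mathcal T}$. The frame serves the receivers with $b_j=d_j$ for all $j\notin\mathcal T$. Define
$$F_j=\sum_{t\in\mathcal T}B_{j,t},\qquad F'_{t_0}=F_{t_0}+\sum_{j\notin\mathcal T}d_jF_j,\qquad F'_t=F_t\quad(t\in\mathcal T\setminus\{t_0\}).$$
Every served receiver satisfies $\sum_{t\in\mathcal T}b_t\,cS_{b,t}=\sum_{t\in\mathcal T}b_tF'_t$.

Take $P'=\min\{P,c^2\}$, with $\Delta$ and $\alpha$ as in App. C. Send $X'_t=[V_t-\alpha F'_t]\bmod\Delta$, where the $V_t$ are independent and uniform. The $X'_t$ are then i.i.d. uniform and independent of the states. At a served receiver,
$$\alpha\sum_tb_tY'_{b,t}\equiv\sum_tb_tV_t+\sum_tb_t\big((\alpha-1)X'_t+\alpha Z_{b,t}\big)\pmod\Delta.$$
The last sum has variance $\ell P'/(1+P')$. By (8), the frame supplies at least $\frac12\log\frac{6(1+P')}{\pi e\ell}$ bits.

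For each $\mathcal T$, cycle through all choices of $d$. Each receiver is served in a fraction $2^{\ell-r}$ of the frames, that is, in $\delta_L$ frames per channel use. Lem. 1 and (10) give $\mathcal C_L\ge R(\delta_L)-1$.

**Capacity outer bound.** Fix $0<c'\le c$ and split each $cG_{j,i}$ into independent Gaussian parts of variances $c'^2$ and $c^2-c'^2$. Reveal to all terminals, as part of $\Omega$, the second parts and all the $G_{t(i),i}$. We may also give all receivers the same noise $Z$.

After subtracting the known terms and renaming the remaining standard normal variables $G_{j,i}$, we have
$$b_{t(i)}Y_{b,i}=\sum_jb_j\xi_{j,i},\qquad\xi_{t(i),i}=X_i+Z_i,\qquad\xi_{j,i}=\sigma G_{j,i}\quad(j\ne t(i)), \tag{15}$$
where $\sigma^2=c'^2/\gamma$. Cross terms vanish on averaging over $b$, so
$$\frac1M\sum_bh(Y_b^N)\le N\big(z+\tfrac12\log(1+P+c'^2)\big). \tag{16}$$
Put $\lambda=z+\frac12\log(4\sigma^2)$. We claim that
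$$\frac1M\sum_bh(Y_b^N|W,\Omega)\ge N\big((1-\delta_L)\lambda+\delta_Lz\big). \tag{17}$$

*Finite $L$.* Fix a frame. Let $\Psi$ consist of $W$, $\Omega$ and all the $G$'s and noises of earlier frames; it determines the earlier outputs. Write $\mathbf Y_b$ for the outputs in the frame, and $G_{\mathcal K}=(G_{j,t})_{j\in\mathcal K,\,t\in\mathcal T}$ for $\mathcal K\subset\mathcal T^c$. Set
$$\Phi(\mathcal K)=\frac1M\sum_bh(\mathbf Y_b|\Psi,G_{\mathcal K}).$$

Let $j\notin\mathcal T\cup\mathcal K$, and let $b'$ be $b$ with sign $j$ reversed. The difference $\mathbf Y_b-\mathbf Y_{b'}=(2\sigma b_tb_jG_{j,t})_{t\in\mathcal T}$ has entropy $\ell\lambda$. It is independent of $(\Psi,G_{\mathcal K})$ and equivalent to $G_{\{j\}}$. Subadditivity and the chain rule give
$$h(\mathbf Y_b|\Psi,G_{\mathcal K})+h(\mathbf Y_{b'}|\Psi,G_{\mathcal K})\ge\ell\lambda+h(\mathbf Y_b|\Psi,G_{\mathcal K\cup\{j\}}).$$
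Averaging over $b$ gives $2\Phi(\mathcal K)\ge\ell\lambda+\Phi(\mathcal K\cup\{j\})$. After $r-\ell$ steps,
$$\Phi(\emptyset)-\ell\lambda\ge2^{\ell-r}\big(\Phi(\mathcal T^c)-\ell\lambda\big). \tag{18}$$

Next take $b$ together with the $\ell-1$ receivers obtained by reversing one sign in $\mathcal T\setminus\{t_0\}$. Given $G_{\mathcal T^c}$, (15) makes their outputs in slot $t$ an affine image of $(\xi_{j,t})_{j\in\mathcal T}$, with determinant of absolute value $2^{\ell-1}$.

The $\ell(\ell-1)$ variables $\xi_{j,t}$ with $j\ne t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $(\Psi,G_{\mathcal T^c})$. Given all of these, the $\ell$ diagonal variables have entropy at least $\ell z$. The joint conditional entropy of the $\ell$ output vectors is thus at least $\ell(\ell-1)\lambda+\ell z$.

Subadditivity and averaging over $b$ give $\Phi(\mathcal T^c)\ge(\ell-1)\lambda+z$. By (18), $\Phi(\emptyset)/\ell\ge\lambda+\delta_L(z-\lambda)$. Summing over frames proves (17).

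*$L=\infty$.* Let $\boldsymbol\xi_i=(\xi_{j,i})_{j\le r}$. The vectors $\boldsymbol\xi^{i-1}$ determine all earlier outputs. The same determinant argument, with $r$ receivers in the single slot $i$, gives
$$\frac1M\sum_bh(Y_{b,i}|W,\Omega,\boldsymbol\xi^{i-1})\ge\frac1r\big(r-1+h(\boldsymbol\xi_i|W,\Omega,\boldsymbol\xi^{i-1})\big). \tag{19}$$
Sum over $i$ and use $h(\boldsymbol\xi^N|W,\Omega)\ge N\big((r-1)(\lambda-1)+z\big)$. This proves (17) with $\delta_\infty=1/r$.

**Gap between the bounds.** Fano's inequality, (16) and (17) give
$$\mathcal C_L\le\frac12\log(1+P+c'^2)-\frac{1-\delta_L}2\log\frac{4c'^2}\gamma.$$
If $c>1$, take $c'^2=\min\{c^2,1+P\}$, so that $w\le2c'^2$. By (9), the bound exceeds $R(\delta_L)$ by at most
$$\tfrac12+\tfrac{1-\delta_L}2\log\tfrac\gamma2\le\tfrac12\log(2\gamma).$$
If $c\le1$, then $w\le2$ and $\mathcal C_L\le\frac12\log(1+P)\le R(\delta_L)+\frac12$. Since $\gamma\ge1$, the theorem follows. ∎

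## Appendix F. Proof of Th. 4

**The law.** As $b$ ranges over the receivers, $(b_tb_j)_{j\ne t}$ ranges once over $\{\pm1\}^{r-1}$. After shuffling, the law of the state vector therefore does not depend on $t$. It is exchangeable and has $\mathcal N(0,1)$ marginals.

The average of the $M$ states is $\sqrt\kappa\,G_{t,i}$. Comparing variances shows that the common correlation is $(M\kappa-1)/(M-1)=\rho$.

**Outer bounds.** Reveal all the $\Pi_i$ as part of $\Omega$. In App. E, the bound (16), the argument for $L=1$ and the bound (19) each average over all labels within one slot. They are unaffected by a relabeling that varies from slot to slot, so both outer bounds carry over.

**Inner bounds.** The causal bound is in Th. 1.

For the non-causal bound, form groups of $r$ slots with the same $\Pi_i$ and distinct types. By the law of large numbers, a block of length $n$ has $n/r-o(n)$ groups in expectation. Apply the scheme of App. E with $\ell=r$ to each group, and put $X'=0$ elsewhere.

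Since $V$ is independent of $\Pi^n$,
$$I(V;Y_m'^n)\ge I(V;Y_m'^n|\Pi^n)-n\log M!.$$
Lem. 1 and (10) give the claim as $n\to\infty$. ∎

## Appendix G. Proof of Th. 5

Use (14) with $M=p-1$, assigning the nonzero elements of $\mathbb F_p$ to the receivers in a fixed order. The coordinates of $\mathbf A$ are pairwise independent. The pairing of App. D, now with two patterns, gives $D_\infty\ge\frac12\log p-1$.

To bound $D_1$ we use a second-moment argument in the style of [16]. For any $f$, let
$$\psi_m(y)=\sqrt{p\Pr[f+A_m=y]}. \tag{20}$$
Under the uniform law, $\psi_m$ has mean square one and mean at most one. Moreover,
$$\log p-H(f+A_m)=2\,\mathbb E\log\psi_m(f+A_m). \tag{21}$$

For fixed $x$, let $\Xi_x$ be the deviation of $\frac1M\sum_m\psi_m(x+A_m)$ from its mean. Pairwise independence gives $\mathbb E\,\Xi_x^2\le1/M$. By Jensen's inequality, the average of (21) over $m$ is at most
$$\log\mathbb E\Big(\frac1M\sum_m\psi_m(f+A_m)\Big)^2\le\log\Big(2+2\sum_x\mathbb E\,\Xi_x^2\Big)\le\log\Big(2+\frac{2p}M\Big).$$
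Thus $D_1=O(1)$.

Lem. 2 gives the outer bound on $\mathcal C_1$ and the inner bound on $\mathcal C_\infty$. Treating the state as noise gives the matching inner bound on $\mathcal C_1$, and (13) gives the matching outer bound on $\mathcal C_\infty$. ∎

## Appendix H. Proof of Th. 6

Step 4 below is a quantitative form of the closure of critical subspaces under sums and intersections [17]. The principle that a short algebraic construction forces an entropy gain appears, for sum-difference exponents, in [18].

**Step 1: A ruler construction.** The points $v(\tau)=(1,\tau,\tau^3)$ lie on the absolutely irreducible cubic $x_1^2x_3=x_2^3$. In characteristic zero its only singular point is $(0,0,1)$. Its Hessian is a multiple of $x_1^2x_2$, so its only smooth flex is $(1,0,0)$.

Work over $\mathbb Q(\tau_1,\dots,\tau_{10})$, with the $\tau_k$ indeterminates. No three of the points $v(\tau_k)$ are collinear, since
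$$\det\big(v(\tau_1),v(\tau_2),v(\tau_3)\big)=(\tau_1+\tau_2+\tau_3)\prod_{1\le j<k\le3}(\tau_k-\tau_j).$$
Choose coordinates in which the first four are the four points named in Th. B. The points constructible from all ten then form $\mathbb P^2(\mathbb K)$ for a subfield $\mathbb K$.

By Bézout's theorem, only one cubic passes through the ten points. Its coefficients solve a linear system over $\mathbb K$, so it is defined over $\mathbb K$. Its unique singular point and its unique smooth flex are Galois-invariant, hence $\mathbb K$-rational. Both are therefore constructible from the ten points.

Return to the original coordinates. Joins and intersections are computed by cross products. Each of the two constructions thus unfolds into a binary tree of cross products, with leaves among the $v(\tau_k)$. Its value is a nonzero integer polynomial in $\tau_1,\dots,\tau_{10}$ times $(0,0,1)$ or $(1,0,0)$.

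Let $\Lambda$ be the larger number of leaves. It is an absolute constant. Set
$$\delta_0=\frac1{4\Lambda},\qquad\epsilon=\frac13-\delta_0.$$

Given $M$, choose distinct positive integers $\tau_1,\dots,\tau_M$ so that neither polynomial vanishes on any ten of them. This only requires avoiding the zeros of one nonzero polynomial in $M$ variables. Put $v_m=v(\tau_m)$.

For all large primes $p$, these polynomial values, the $\tau_m$ and their differences are nonzero modulo $p$. A tree with nonzero value has nonzero values at all its nodes. Hence, for any ten receivers, both constructions are valid in $\mathbb P^2(\mathbb F_p)$: each step joins distinct points or intersects distinct lines.

**Step 2: The state law.** Take $p$ as in Lem. 2. There is a law $\mu$ on $\mathbb F_p$ with
$$H(\mu)\le(\epsilon+o(1))\log p,\qquad|\hat\mu(k)|^2\le p^{-\epsilon}\quad(k\ne0), \tag{22}$$
where $\hat\mu(k)=\sum_y\mu(y)e^{2\pi\mathrm iky/p}$. As in [19], take the empirical law of $\lceil8p^\epsilon\ln p\rceil$ independent uniform points. Hoeffding's inequality, applied to real and imaginary parts, bounds the probability of failure by $4(p-1)/p^2<1$.

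Let $j\in\{1,2,3\}$ and $\beta\in\mathbb F_p^3$ be uniform, and let $E_1,\dots,E_M$ have law $\mu$, all independently. Define
$$\zeta_m=\frac{\langle v_m,\beta\rangle}{v_{m,j}},\qquad A_m=\zeta_m+E_m,$$
where $v_{m,j}$ is the $j$-th coordinate of $v_m$. Finally, permute the receivers uniformly at random. The pattern of a slot consists of $j$ and the permutation.

The resulting law is exchangeable. It is pairwise independent and uniform because no two $v_m$ are parallel.

**Step 3: Non-causal inner bound.** Group three slots with the same permutation and $j=1,2,3$. Let their vectors be $\beta^{(1)},\beta^{(2)},\beta^{(3)}$, and choose
$$(f_1,f_2,f_3)=-\big(\beta^{(1)}+\beta^{(2)}+\beta^{(3)}\big).$$
Then $\sum_jv_{m,j}\big(f_j+\zeta_m^{(j)}\big)=0$ for every $m$. The three values of $f+A_m$ therefore have joint entropy at most $2\log p+3H(\mu)$. Hence
$$D_\infty\ge\tfrac13\log p-H(\mu)-\log(3M!)\ge(\delta_0-o(1))\log p.$$

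**Step 4: Ten receivers cannot all be confined to small sets.** Fix $j$, ten receivers, and sets $\mathcal A_m\subset\mathbb F_p$ with $|\mathcal A_m|\le p^{1-\epsilon}$. Call $\beta$ *exceptional* if some $x$ satisfies $x+\zeta_m\in\mathcal A_m$ for all ten. We show that the fraction $\theta$ of exceptional vectors satisfies
$$\theta\le p^{-1/(4\Lambda+8)}. \tag{23}$$

Assume $\theta>0$. Adding $x$ to every $\zeta_m$ is the same as adding $x$ to the $j$-th coordinate of $\beta$. The exceptional vectors therefore form $\theta p^2$ cosets of the $j$-th coordinate axis. In each such coset choose one vector for which $\zeta_m\in\mathcal A_m$ for all ten receivers. Let $\beta'$ be uniform on the chosen vectors, so that $H(\beta')=\log(\theta p^2)$.

For a subspace $\mathcal U\subset\mathbb F_p^3$, put
$$\phi(\mathcal U)=H\big((\langle u,\beta'\rangle)_{u\in\mathcal U}\big)-\frac{\dim\mathcal U}3H(\beta').$$
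This function vanishes on $\{0\}$ and on $\mathbb F_p^3$. Submodularity of entropy gives
$$\phi(\mathcal U+\mathcal U')+\phi(\mathcal U\cap\mathcal U')\le\phi(\mathcal U)+\phi(\mathcal U').$$

View projective points and lines as subspaces. Distinct points intersect in $\{0\}$, and distinct lines span $\mathbb F_p^3$. At every node of a construction, $\phi$ is therefore at most the sum of its values at the two inputs. So $\phi$ at the root is at most the sum over the leaves. At each leaf,
$$\phi(v_m)\le(1-\epsilon)\log p-\tfrac13\log(\theta p^2)=\delta_0\log p+\tfrac13\log\tfrac1\theta.$$

One of the two constructed points, call it $u$, has $u_j=0$. The form $\langle u,\cdot\rangle$ is constant on each coset and takes each value on $p$ cosets. Thus $H(\langle u,\beta'\rangle)\ge\log(\theta p)$, and
$$\tfrac13\log p-\tfrac23\log\tfrac1\theta\le\phi(u)\le\tfrac14\log p+\tfrac\Lambda3\log\tfrac1\theta.$$
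Rearranging gives (23).

**Step 5: Causal outer bound.** Condition on the pattern, which can only reduce entropy, and undo the permutation. For any $f$, define $\psi_m$ by (20) under this conditional law, and put $\tilde\psi_m(y)=\mathbb E\,\psi_m(y+E_m)$. By (21),
$$\begin{aligned}\sum_m\big[\log p-H(f+A_m)\big]&=2\,\mathbb E\log\prod_m\psi_m(f+\zeta_m+E_m)\\&\le2\,\mathbb E\log\sum_x\prod_m\psi_m(x+\zeta_m+E_m)\\&\le2\,\mathbb E\log\sum_x\prod_m\tilde\psi_m(x+\zeta_m).\end{aligned} \tag{24}$$
The last step is Jensen's inequality over the independent $E_m$, with $\beta$ fixed.

We have $\tilde\psi_m\le\sqrt p$ everywhere. Under the uniform law, $\tilde\psi_m$ has mean at most one. By Parseval's identity and (22), its variance is at most $p^{-\epsilon}$. Chebyshev's inequality shows that $\mathcal A_m=\{y:\tilde\psi_m(y)>2\}$ has at most $p^{1-\epsilon}$ elements.

By (23), the probability that $\beta$ is exceptional for some ten receivers is at most $\binom M{10}p^{-1/(4\Lambda+8)}=o(1)$, uniformly in $f$.

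For all other $\beta$, each product in the last line of (24) has at most nine factors above 2, and so is at most $2^Mp^{9/2}$. For every $\beta$, each product is at most $p^{M/2}$. Since there are $p$ values of $x$, (24) is at most
$$2\log p+2M+9\log p+o(1)\,M\log p=(11+o(1))\log p.$$
Hence $D_1\le(11/M+o(1))\log p$.

Lem. 2 now gives the two capacity bounds. At $c^2=P$ we have $R_0=0$, which yields the lower bound on the ratio. The upper bound follows from (4), because $\mathcal C_1\ge R(1/M)-1\to\infty$ uniformly over the state laws. ∎
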